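# Coarse Approximation Stabilizes Composite Functional Gradient Learning of Generative Adversarial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks why the xICFG algorithm of Johnson and Zhang is stable. In each round, xICFG takes $T$ functional gradient steps against an incrementally trained discriminator and then compresses the resulting generator into a network of fixed size. The compression error has been regarded as a source of instability. We show that near an equilibrium it is a source of damping. If $T\ge2$, the compression is incomplete, and the step sizes satisfy an explicit bound, then xICFG converges locally at a linear rate, with no gradient penalty and with no density required of the data. The result fails for $T=1$, it fails for exact compression, and the step size bound is sharp. Drawing $T$ at random frees the step sizes from $T$ and gives an accelerated rate, which on bilinear examples improves quadratically on gradient-penalized GAN training.

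## 1 Introduction

Let $p_*$ be a distribution of real data on $\mathbb R^r$, and let $z$ be a random input with a known distribution $p_z$. A generative adversarial network (GAN) (Goodfellow et al., 2014) uses a discriminator $D$ to learn a generator $G$ such that $G(z)$ has distribution $p_*$. Johnson & Zhang (2018) proposed to build $G$ from functional gradient steps

$$G_t(z)=G_{t-1}(z)+\eta\, s(G_{t-1}(z))\,\nabla D(G_{t-1}(z)),\qquad t=1,\dots,T, \tag{1}$$

where $s>0$ is a scaling factor. Their algorithm ICFG interleaves (1) with small updates of $D$. As the generator grows with $t$, their final algorithm xICFG fits a fixed-size *approximator* $\widetilde G$ to $G_T$ after every $T$ steps and restarts from it.

They found xICFG to be stable in experiments. They also showed that GAN is essentially xICFG with $T=1$ and a very coarse fit, and they attributed the instability of GAN to these two features. The existing theory (Johnson & Zhang, 2018; 2021; Huang & Zhang, 2023) cannot test this explanation, because it assumes a nearly optimal discriminator and leaves out the approximator. Wan et al. (2025) identify the local dynamics of the method with those of GAN, conclude that it is not locally convergent, and add a gradient penalty.

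This paper asks *which ingredient of xICFG produces its stability*. Near an equilibrium, half of the proposed explanation is confirmed and the other half is reversed.

| Local linear convergence | exact fit | coarse fit |
|---|---|---|
| $T=1$ | can fail | can fail (GAN) |
| $T\ge2$ | can fail | holds under a sharp step size bound |

We work in the framework of Nagarajan & Kolter (2017) and Mescheder et al. (2018). The latter showed that GAN can fail to converge when the data have no density, and that a gradient penalty restores local convergence for sufficiently small step sizes. Under their assumptions, we show that xICFG needs no penalty, and we determine how large its step sizes can be (Theorem 2.1). We then give a variant that is provably faster than training with a penalty (Theorem 3.1, Proposition 4.2).

Our results are local, and they concern plain gradient steps with exact expectations. Mini-batch noise, which can also make a fit coarse, is not modeled.

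**Notation** $\nabla$ without a subscript is the gradient in the data $x$, and $\sigma(y)=1/(1+e^{-y})$. We write $\|\cdot\|$ for Euclidean and operator norms, and $\|v\|_A^2=v^*Av$. A superscript $*$ denotes the adjoint. The inner product of $L^2(p_z;\mathbb R^r)$ is $\langle\cdot,\cdot\rangle$, and $\prec,\preceq$ denote the order on symmetric operators.

## 2 Theory

Let the discriminator $D_\theta$ and the approximator $\widetilde G_w$ have finite-dimensional parameters, and let

$$\ell(\theta,G)=\mathbb E_{x\sim p_*}\ln\big(1+e^{-D_\theta(x)}\big)+\mathbb E_{z\sim p_z}\ln\big(1+e^{D_\theta(G(z))}\big).$$

Algorithm 1 is one round of xICFG with one discriminator update per step, as in the original experiments. The scaling factor is $s=\psi(D)$, where $\psi$ is smooth and normalized by $\psi(0)=1$. This covers $s=1$, the GAN scaling $2\sigma(D)$, and the scaling $2\sigma(-D)$ of the log$d$ trick.

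> **Algorithm 1** One round of xICFG
>
> **Input:** $(\theta,w)$. Meta-parameters: $T$, $k$, step sizes $\gamma,\eta,\nu>0$.
>
> 1. $\theta_0\leftarrow\theta$, $\;G_0\leftarrow\widetilde G_w$.
> 2. For $t=1,\dots,T$:
>    - $\theta_t\leftarrow\theta_{t-1}-\gamma\nabla_\theta\ell(\theta_{t-1},G_{t-1})$.
>    - Define $G_t$ by (1) with $D=D_{\theta_t}$.
> 3. Repeat $k$ times, with $G_T$ fixed: $\;w\leftarrow w-\nu\nabla_w\frac12\mathbb E_z\|\widetilde G_w(z)-G_T(z)\|^2$.
> 4. Return $(\theta_T,w)$ and the generator $G_T$.

### 2.1 Assumptions and definitions

**Smooth models** The distribution $p_*$ has bounded support, $D_\theta(x)$ is smooth in $(\theta,x)$, and $w\mapsto\widetilde G_w$ is a smooth map into $L^\infty(p_z;\mathbb R^r)$. Both $p_*$ and $p_z$ may be singular. For example, they may be uniform on a training set and on an input pool.

**An equilibrium** There are parameters, which we place at the origin, such that $\widetilde G_0(z)\sim p_*$ and $D_0$ vanishes near the support of $p_*$. Let $\varphi(x)=\nabla_\theta D_\theta(x)|_{\theta=0}$. Define linear maps into $L^2(p_z;\mathbb R^r)$ by

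$$(B\theta)(z)=\nabla(\theta^\top\varphi)(\widetilde G_0(z)),\qquad J=\partial_w\widetilde G_w|_{w=0},$$

and let

$$H=\tfrac12\,\mathbb E_{p_*}[\varphi\varphi^\top],\qquad \Lambda=B^*B .$$

Thus $H$ measures the values of a discriminator on the data, and $\Lambda$ measures its gradients.

**Redundant parameters** There are $C^1$ submanifolds $\mathcal M_D$ and $\mathcal M_G$ through the origin, with tangent spaces $\ker(H+\Lambda)$ and $\ker(B^*J)$ there, such that:

- for $\theta\in\mathcal M_D$, both $D_\theta$ and $\nabla D_\theta$ vanish on the support of $p_*$;
- for $w\in\mathcal M_G$, we have $\widetilde G_w(z)\sim p_*$.

We write $\mathcal M=\mathcal M_D\times\mathcal M_G$. The last two assumptions are those of Mescheder et al. (2018). The second of them holds trivially when both kernels are zero, and it serves to allow overparameterized networks.

**A coarse fit** Assume $\nu\|J\|^2\le1$, and define

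$$P=\nu\sum_{i=0}^{k-1}(I-\nu J^*J)^i,\qquad K=JPJ^*=I-(I-\nu JJ^*)^k .$$

To first order, if the $T$ steps displace the generator by $\Delta$, then Line 3 displaces the approximator by $K\Delta$. We have $P\succ0$ and $0\preceq K\preceq\alpha I$, where

$$\alpha=1-(1-\nu\|J\|^2)^k .$$

We call the fit *coarse* if $\alpha<1$. Any finite number of steps with $\nu\|J\|^2<1$ gives a coarse fit.

### 2.2 Analyzing one round of xICFG

The following theorem is our main result. All proofs are in the Appendix.

**Theorem 2.1** *Under the assumptions in Section 2.1, let $T\ge2$, $\alpha<1$, and*

$$\gamma\left(H+\frac{\eta}{4\sin^2(\pi/2T)}\,\Lambda\right)\prec 2I. \tag{2}$$

*Then there are $C>0$ and $\rho<1$ such that, from every starting point in a neighborhood of the origin, xICFG converges to a point of $\mathcal M$, with error at most $C\rho^n$ after $n$ rounds. In particular, $\widetilde G_w$ and $G_T$ converge uniformly to a generator with distribution $p_*$.*

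To see where the damping comes from, linearize a round at the equilibrium. Let $\Delta_t$ be the linear part of $G_t-G_0$, and consider the energy

$$V=\frac2\gamma\|\theta\|^2-\|\theta\|_H^2+\frac1\eta\|w\|^2_{P^{-1}}-\langle B\theta,Jw\rangle .$$

Lemma A.3 shows that the linearized round reduces $V$ by exactly

$$\sum_{t=0}^{T-1}\|\theta_t+\theta_{t+1}\|_H^2\;+\;\frac1\eta\big\langle\Delta_{T-1},\,(I-K)\Delta_T\big\rangle. \tag{3}$$

The first term is shared with GAN. It does not directly act on a discriminator that vanishes on the data but has a slope there. The second term contains the *approximation error* $(I-K)\Delta_T$. It vanishes if the fit is exact. It also vanishes if $T=1$, because $\Delta_0=0$. The additional damping therefore comes from moves that the discriminator has reacted to and that the approximator then fails to keep.

Identity (3) does not prove the theorem, since its second term can be negative. Nor can the round be analyzed one mode at a time, since $H$, $\Lambda$ and $B^*KB$ need not commute. The proof expands an eigenvector into the $T$ frequencies that look identical when observed once per round, and shows that under (2) they all contribute with the same sign. For $H=0$, condition (2) says that a round must last less than half a period of the fastest oscillation of ICFG. Such aliasing sums are a standard tool for sampled control systems (Colgate & Schenkel, 1997), and damping by delayed positive feedback is also known in control (Abdallah et al., 1993).

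The closest method in optimization is Lookahead (Zhang et al., 2019; Chavdarova et al., 2021), which takes several steps and then retreats part of the way. The analyses that we know (see also Pethick et al., 2023; Sanyal et al., 2026) pull both players back by a common scalar factor, so that the linearized round is a polynomial in the base iteration. In xICFG only the generator retreats, and it does so through an operator $K$ determined by the architecture. That it helps to train one player against an anticipated move of the other is also known (Yadav et al., 2018; Wu et al., 2019; Lee et al., 2024).

## 3 Algorithms

### 3.1 xICFG with random $T$

Condition (2) forces $\gamma\eta\|\Lambda\|=O(T^{-2})$, and Section 4 shows that a resonance appears as soon as it is violated. Hamiltonian Monte Carlo has a similar problem, which is cured by randomizing the length of a trajectory (Mackenzie, 1989; Bou-Rabee & Sanz-Serna, 2017). The same device accelerates convex minimization (Fu & Wibisono, 2025). We apply it to xICFG: *in each round, draw $T$ independently and uniformly from $\{1,\dots,L\}$*.

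Let $\tau=\eta L/2$ and $\Sigma=H+\tau\Lambda$. Let $\beta$ be the smallest nonzero eigenvalue of

$$\tau\,P^{1/2}J^*B\,\Sigma^{+}B^*JP^{1/2},$$

where $\Sigma^+$ is the pseudo-inverse. If this matrix is zero, let $\beta=1$.

**Theorem 3.1** *There are absolute constants $c_0,c_1>0$ with the following property. Under the assumptions in Section 2.1, let*

$$\alpha\le\tfrac12,\qquad \gamma\|H\|\le c_0,\qquad \gamma\eta\|\Lambda\|\le c_0,$$

*and let $L$ be so large that every nonzero eigenvalue of $\gamma L\Sigma$ is at least $1$. Then there is $C>0$ such that the following holds for every $q\in(0,1)$ and every starting point at distance $\delta\le q/C$ from the origin. With probability at least $1-q$, xICFG with random $T$ converges to a point of $\mathcal M$, and for all $n$ its error after $n$ rounds is at most*

$$(C\delta/q)\,(1-c_1\beta)^n .$$

The restrictions on the step sizes no longer involve the length of a round. To read off the cost, fix $\tau>0$ and let $\lambda$ be the smallest nonzero eigenvalue of $\Sigma$. The conditions on $\gamma,\eta,L$ hold with $\gamma=1/(L\lambda)$, $\eta=2\tau/L$, and

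$$L=O\left(\frac{\|H\|}{\lambda}+\sqrt{\frac{\tau\|\Lambda\|}{\lambda}}\right). \tag{4}$$

For fixed $\tau$, the number $\beta$ is invariant under invertible linear changes of $\theta$. Hence the guaranteed rate per round does not depend on how the discriminator is parameterized. Its conditioning affects only (4), where $\|\Lambda\|/\lambda$ appears under a square root. Since $\beta\le\alpha$ whenever $B^*J\neq0$, the bound favors a fit that is coarse but not negligible.

### 3.2 Relation to GAN

For $T=k=1$, Algorithm 1 is alternating GAN training, as Johnson & Zhang (2018) observed. We now describe what a larger $T$ adds. Take the GAN scaling $\psi=2\sigma$ and any state $(\theta,w)$, not necessarily near an equilibrium. Put $f_\theta=\ln(1+e^{D_\theta})$. For fixed $T$ and small step sizes, (1) gives

$$G_t=G_0+2t\eta\,\nabla f_\theta(G_0)+O(\eta^2+\eta\gamma).$$

Therefore

$$\nabla_\theta\ell(\theta_t,G_t)=\nabla_\theta\big[\ell(\theta,G_0)+t\eta\,\mathbb E_z\|\nabla f_\theta(G_0(z))\|^2\big]+O(\gamma+\eta^2).$$

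Summing over $t=0,\dots,T-1$, with $x=\widetilde G_w(z)$, we obtain

$$\theta_T=\theta-\gamma T\,\nabla_\theta\Big[\ell(\theta,\widetilde G_w)+\frac{\eta(T-1)}2\,\mathbb E_z\,\sigma(D_\theta(x))^2\|\nabla D_\theta(x)\|^2\Big]+O(\gamma^2+\gamma\eta^2).$$

The added term is the generated-data half of the gradient penalty of Roth et al. (2017), including its weight $\sigma(D)^2$.

**Why is xICFG stable?** Seen from the approximator, the discriminator of xICFG is trained with an implicit gradient penalty proportional to $T-1$. If the approximator then follows $G_T$ all the way, this term merely accounts for the motion of the generator, and by (3) it damps nothing. GAN has a coarse fit but no such term. xICFG with $T\ge2$ and a coarse fit has both.

## 4 Examples

We use the Dirac-GAN of Mescheder et al. (2018) in $r$ dimensions:

$$p_*=\delta_0,\qquad \widetilde G_w(z)=w,\qquad D_\theta(x)=\sum_{i=1}^r\sqrt{\lambda_i}\,[\theta]_i[x]_i,\qquad\lambda_i>0 .$$

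The assumptions hold with $\mathcal M=\{0\}$, $H=0$ and $\Lambda=\mathrm{diag}(\lambda_i)$. Line 3 is exactly $w\leftarrow w+\alpha(G_T-w)$.

**Each hypothesis of Theorem 2.1 is needed** Take $r=1$ and $\lambda_1=1$, and write $\gamma\eta=8\sin^2(\omega/2)$ with $0<\omega<\pi$. Then (2) reads $\omega<\pi/T$.

**Proposition 4.1**

*(a) Let $T=1$ or $\alpha=1$. Every trajectory that starts at a nonzero point and stays in a small neighborhood of the origin has error $\Omega(n^{-1/2})$ after $n$ rounds.*

*(b) For every $T\ge2$ and every $\alpha\in(0,1)$, there is $\epsilon>0$ such that for $\pi/T<\omega<\pi/T+\epsilon$ the linearized round has an eigenvalue below $-1$.*

In particular, replacing a coarse fit by a perfect one can destroy linear convergence. We note that a nonzero $H$ generically gives gradient methods some damping (Wang & Chizat, 2023), but that damping disappears as $H\to0$. Our theorems hold for every $H$, including $H=0$.

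**Random $T$ is faster than a gradient penalty** Let $\kappa=\max_i\lambda_i/\min_i\lambda_i$. By the *cost* of a method we mean the asymptotic number of gradient steps per halving of the error, from the worst starting direction near the equilibrium.

**Proposition 4.2** *In this example, xICFG with random $T$ can be tuned to have cost $O(\sqrt\kappa)$. The cost is $\Omega(\kappa)$ for xICFG with any fixed $T\ge2$ satisfying (2). It is also $\Omega(\kappa)$ for simultaneous or alternating GAN training with a penalty $\frac a2\mathbb E\|\nabla D\|^2$ on real or generated data, for any weight $a$ and any constant step sizes.*

The order $\sqrt\kappa$ is the worst-case optimum for first-order methods on bilinear games (Azizian et al., 2020; Ibrahim et al., 2020). It was previously attained there by extragradient with momentum or restarts (Azizian et al., 2020; Li et al., 2022).

## 5 Conclusion

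We analyzed xICFG together with its incrementally trained discriminator and its approximator. Although the approximator was introduced to save computation, its error damps the oscillations of adversarial training when $T\ge2$. This gives local linear convergence without regularization up to a sharp step size, and an accelerated rate when $T$ is random. The behavior far from an equilibrium, with sampling noise, or with an approximator that cannot represent the data remains open.

## References

Abdallah, C., Dorato, P., Benites-Read, J., and Byrne, R. Delayed positive feedback can stabilize oscillatory systems. *American Control Conference*, 1993.

Azizian, W., Scieur, D., Mitliagkas, I., Lacoste-Julien, S., and Gidel, G. Accelerating smooth games by manipulating spectral shapes. *AISTATS*, 2020.

Bou-Rabee, N. and Sanz-Serna, J. M. Randomized Hamiltonian Monte Carlo. *Ann. Appl. Probab.*, 2017.

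Cao, Y., Lu, J., and Wang, L. On explicit $L^2$-convergence rate estimate for underdamped Langevin dynamics. *Arch. Ration. Mech. Anal.*, 2023.

Chavdarova, T., Pagliardini, M., Stich, S. U., Fleuret, F., and Jaggi, M. Taming GANs with Lookahead-Minmax. *ICLR*, 2021.

Colgate, J. E. and Schenkel, G. G. Passivity of a class of sampled-data systems: application to haptic interfaces. *J. Robotic Systems*, 1997.

Fu, Q. and Wibisono, A. Hamiltonian descent algorithms for optimization: accelerated rates via randomized integration time. arXiv preprint, 2025.

Goodfellow, I., et al. Generative adversarial nets. *NIPS*, 2014.

Huang, Y.-J. and Zhang, Y. GANs as gradient flows that converge. *JMLR*, 2023.

Ibrahim, A., Azizian, W., Gidel, G., and Mitliagkas, I. Linear lower bounds and conditioning of differentiable games. *ICML*, 2020.

Johnson, R. and Zhang, T. Composite functional gradient learning of generative adversarial models. *ICML*, 2018.

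Johnson, R. and Zhang, T. A framework of composite functional gradient methods for generative adversarial models. *IEEE TPAMI*, 2021.

Lee, J., Cho, H., and Yun, C. Fundamental benefit of alternating updates in minimax optimization. arXiv:2402.10475, 2024.

Li, C. J., et al. On the convergence of stochastic extragradient for bilinear games using restarted iteration averaging. *AISTATS*, 2022.

Mackenzie, P. B. An improved hybrid Monte Carlo method. *Phys. Lett. B*, 1989.

Mescheder, L., Geiger, A., and Nowozin, S. Which training methods for GANs do actually converge? *ICML*, 2018.

Nagarajan, V. and Kolter, J. Z. Gradient descent GAN optimization is locally stable. *NIPS*, 2017.

Pethick, T., Xie, W., and Cevher, V. Stable nonconvex-nonconcave training via linear interpolation. arXiv:2310.13459, 2023.

Roth, K., Lucchi, A., Nowozin, S., and Hofmann, T. Stabilizing training of generative adversarial networks through regularization. *NIPS*, 2017.

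Sanyal, A., Sidahmed, B. A. M., Burkholz, R., and Chavdarova, T. Frequency-based hyperparameter selection in games. arXiv:2601.18409, 2026.

Wan, C., et al. A new formulation of Lipschitz constrained with functional gradient learning for GANs. arXiv:2501.11236, 2025.

Wang, G. and Chizat, L. Local convergence of gradient methods for min-max games: partial curvature generically suffices. arXiv:2305.17275, 2023.

Wu, Y., Donahue, J., Balduzzi, D., Simonyan, K., and Lillicrap, T. LOGAN: Latent optimisation for generative adversarial networks. arXiv:1912.00953, 2019.

Yadav, A., Shah, S., Xu, Z., Jacobs, D., and Goldstein, T. Stabilizing adversarial nets with prediction methods. *ICLR*, 2018.

Zhang, M. R., Lucas, J., Hinton, G., and Ba, J. Lookahead optimizer: $k$ steps forward, 1 step back. *NeurIPS*, 2019.

# Appendix

## A Main theorems and their proofs

We first reduce both theorems to statements about a linear recursion, and then prove those statements.

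### A.1 Reduction to a linear recursion

Define

$$M=\sqrt{\gamma\eta/2}\,B,\qquad A=\gamma H,\qquad N=M^*M=\tfrac{\gamma\eta}2\Lambda,\qquad F=M^*JP^{1/2},$$

$$S=I-A/2,\qquad R=N-FF^\top=M^*(I-K)M .$$

**Lemma A.1** *A round of xICFG is a smooth map that fixes every point of $\mathcal M$. In the coordinates $\sqrt{2/\gamma}\,\theta$ and $(\eta P)^{-1/2}w$, again denoted by $\theta$ and $w$, its derivative at the origin is*

$$\Phi_T(\theta_0,w)=(\theta_T,\;w+F^\top u_T),$$

*where*

$$\theta_{t+1}-\theta_t+A\theta_t+Nu_t+Fw=0,\qquad u_t=\theta_1+\dots+\theta_t,\quad u_0=0. \tag{5}$$

**Proof** Composition with a smooth function is a smooth operation on $L^\infty$, so the round is smooth. We have

$$\nabla_\theta\ell(\theta,G)=\mathbb E_z[\sigma(D_\theta)\nabla_\theta D_\theta](G(z))-\mathbb E_{p_*}[\sigma(-D_\theta)\nabla_\theta D_\theta].$$

On $\mathcal M$ the two expectations cancel, and $\nabla D_\theta$ vanishes on the generated data. Hence no line of Algorithm 1 changes anything.

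Now differentiate at the origin, writing $\xi$ for the variation of $G$. The terms containing $\nabla_\theta^2D$ cancel because $\widetilde G_0(z)\sim p_*$. The terms containing $\nabla D_0$ or $\nabla^2D_0$ vanish. In the original coordinates this leaves

$$\xi_0=Jw,\qquad \theta_t=\theta_{t-1}-\gamma\big(H\theta_{t-1}+\tfrac12B^*\xi_{t-1}\big),\qquad \xi_t=\xi_{t-1}+\eta B\theta_t .$$

The residual in Line 3 is zero at the origin, so each of its steps linearizes to $w\leftarrow w-\nu J^*(Jw-\xi_T)$. The $k$ steps add $PJ^*(\xi_T-\xi_0)$ to $w$. In the new coordinates, $\xi_t=\sqrt\eta\,(JP^{1/2}w+Mu_t)$, and substitution gives the claim. ∎

Since $FF^\top\preceq\alpha N$, the range of $F$ lies in that of $N$. It follows from (5) that $\Phi_T$ is the identity on

$$X_0=\ker(A+N)\times\ker F,$$

which is the tangent space of $\mathcal M$, and that $\Phi_T$ preserves

$$X_1=X_0^\perp=\operatorname{ran}(A+N)\times\operatorname{ran}F^\top .$$

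From now on we restrict all matrices to $X_1$, so that

$$A,N\succeq0,\qquad A+N\succ0,\qquad F\text{ is injective},\qquad FF^\top\preceq\alpha N. \tag{6}$$

The next lemma is a randomized form of a standard stability argument.

**Lemma A.2** *Let the values of $T$ be bounded, independent and identically distributed. Suppose that a norm $|\cdot|$ on $X_1$ satisfies $\mathbb E|\Phi_Ty|\le\rho_0|y|$ for all $y$, and let $\rho_0<\rho<1$. Then there is $C$ such that, for $q\in(0,1)$ and any start at distance $\delta\le q/C$ from the origin, with probability at least $1-q$ the iterates converge to a point of $\mathcal M$ with errors at most $C\delta\rho^n/q$.*

**Proof** Near the origin, $\mathcal M$ is the graph of a $C^1$ map $g:X_0\to X_1$ whose derivative at $0$ is zero. Change coordinates by $(x,y)\mapsto(x,y-g(x))$. A round $(x,y)\mapsto(x^+,y^+)$ then fixes every $(x,0)$, and its derivative at the origin is unchanged. Let $\epsilon=(\rho-\rho_0)/2$. Integrating the derivative from $(x,0)$ to $(x,y)$ gives, on a small ball $\mathcal U$ and for all possible $T$,

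$$\|x^+-x\|+|y^+-\Phi_Ty|\le\epsilon|y| .$$

Let $\tilde y_n=y_n$ if the iterates $0,\dots,n-1$ lie in $\mathcal U$, and $\tilde y_n=0$ otherwise. Then $\mathbb E|\tilde y_{n+1}|\le(\rho_0+\epsilon)\mathbb E|\tilde y_n|$. So $Y=\sum_n\rho^{-n}|\tilde y_n|$ has mean at most $C'\delta$ for some $C'$, and $Y\le C'\delta/q$ with probability at least $1-q$.

On this event, if $\delta/q$ is small enough, induction shows that $\|x_n\|+|y_n|\le\|x_0\|+Y$ and that the iterates never leave $\mathcal U$. Then $|y_n|\le Y\rho^n$ and $\sum_{i\ge n}\|x_{i+1}-x_i\|\le Y\rho^n$. ∎

For a sequence $(b_t)$, write $\bar b_t=(b_t+b_{t+1})/2$. Put $u_{-1}=-\theta_0$ and

$$f=Fw,\qquad v_t=\tfrac12(u_t+u_{t-1}),\qquad W=S-N/4,\qquad a_t=\sum_{i<t}\|\bar\theta_i\|_A^2 .$$

In the present coordinates, the energy of Section 2.2 is $V(\theta,w)=\theta^\top S\theta+\|w\|^2-\theta^\top Fw$.

**Lemma A.3** *Every real solution of (5) satisfies*

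$$v_{t+1}-v_t=\bar\theta_t,\qquad W(\theta_{t+1}-\theta_t)=-A\bar\theta_t-N\bar v_t-f, \tag{7}$$

$$e_t:=\theta_t^\top W\theta_t+\|v_t\|_N^2+2f^\top v_t=e_0-2a_t, \tag{8}$$

$$V(\theta_0,w)-V(\Phi_T(\theta_0,w))=2a_T+u_{T-1}^\top Ru_T. \tag{9}$$

*In the original coordinates, (9) is (3).*

**Proof** The first part of (7) follows from $u_t-u_{t-1}=\theta_t$. For the second, substitute

$$\theta_t=\bar\theta_t-\tfrac12(\theta_{t+1}-\theta_t),\qquad u_t=\bar v_t-\tfrac14(\theta_{t+1}-\theta_t)$$

into (5). Multiplying the result by $2\bar\theta_t^\top$ gives $e_{t+1}-e_t=-2\|\bar\theta_t\|_A^2$, which proves (8).

Since $\|v_t\|_N^2=u_{t-1}^\top Nu_t+\frac14\|\theta_t\|_N^2$, we also have

$$e_t=\theta_t^\top S\theta_t+u_{t-1}^\top Nu_t+f^\top(u_t+u_{t-1}).$$

Expanding $V$ now gives $V(\theta_0,w)=e_0+\|w\|^2$ and $V(\Phi_T(\theta_0,w))=e_T+\|w\|^2-u_{T-1}^\top Ru_T$. This proves (9). Finally, (3) follows from $\Delta_t=\sqrt\eta\,Mu_t$. ∎

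### A.2 Proof of Theorem 2.1

Condition (2) is equivalent to

$$N\prec4\sin^2(\pi/2T)\,S, \tag{10}$$

which implies $S\succ0$. We show that if $T\ge2$ and $\alpha<1$, then $\Phi_T$ has spectral radius below $1$ for *every* triple $(A,N,F)$ satisfying (6) and (10). The map $\Phi_T$ is then a contraction in some norm. Lemma A.2 with $q=1/2$ gives the theorem, because the iteration is deterministic. The claim on $G_T$ follows since $G_T$ is smooth in $(\theta,w)$ and equals $\widetilde G_w$ on $\mathcal M$.

Define the difference operator

$$(\mathcal LU)_t=U_{t+1}-2U_t+U_{t-1}+A(U_t-U_{t-1})+NU_t .$$

It maps the sequence $ce^{i\omega t}$ to $Z(\omega)ce^{i\omega t}$, where

$$Z(\omega)=N-4\sin^2(\omega/2)\,S+i\sin(\omega)\,A .$$

Given frequencies $\omega_j\in(-\pi,\pi]$ and complex vectors $c_j$, write $c_j^*Z(\omega_j)c_j=x_j+iy_j$ with $x_j,y_j$ real. By (10),

$$y_j=\sin(\omega_j)\|c_j\|_A^2,\qquad\text{and}\qquad x_j<0\ \text{ if }\ |\omega_j|\ge\pi/T\ \text{ and }\ c_j\ne0. \tag{11}$$

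**Step 1: there is no eigenvalue $\mu\ne1$ on the unit circle.** By conjugation we may take $\mu=e^{i\phi}$ with $0<\phi\le\pi$. Suppose $\Phi_T(\theta_0,w)=\mu(\theta_0,w)$. Put

$$U_t=u_t+\frac{u_T}{\mu-1},\qquad -1\le t\le T .$$

Then $\theta_t=U_t-U_{t-1}$, $\;w=F^\top U_0$, $\;U_T=\mu U_0$ and $U_{T-1}=\mu U_{-1}$. Equation (5) becomes

$$(\mathcal LU)_t=RU_0,\qquad 0\le t<T .$$

Let $\omega_j=(\phi+2\pi j)/T$, where $j$ ranges over the $T$ integers for which $\omega_j\in(-\pi,\pi]$. The sequences $e^{i\omega_jt}$ form an orthogonal basis on $0\le t<T$. So we can write $U_t=\sum_jc_je^{i\omega_jt}$, and this formula remains true at $t=-1$ and $t=T$. Comparing coefficients,

$$Z(\omega_j)c_j=b_jRU_0,\qquad b_j=\frac1T\sum_{t=0}^{T-1}e^{-i\omega_jt}=\frac{\sin(\phi/2)}{T\sin(\omega_j/2)}\,e^{i(\omega_j-\phi)/2}.$$

Since $U_0=\sum_jc_j$, we obtain $\|U_0\|_R^2=\sum_j(x_j+iy_j)/b_j$. Multiply this by $T^{-1}\sin(\phi/2)\,e^{-i(T-1)\phi/(2T)}$ and take imaginary parts:

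$$-\frac{\sin(\phi/2)}T\,\sin\frac{(T-1)\phi}{2T}\;\|U_0\|_R^2=\sum_j\sin\frac{\omega_j}2\Big(y_j\cos\frac{\pi j}T-x_j\sin\frac{\pi j}T\Big). \tag{12}$$

The left side is at most zero. On the right side, $\omega_j\in(-\pi,\pi]$ gives $-T-1<2j<T$, and hence $|j|\le T/2$. So $\cos(\pi j/T)\ge0$, and every term containing $y_j$ is nonnegative. For $j\ne0$, the frequency $\omega_j$ has the sign of $j$ and satisfies $|\omega_j|\ge\pi/T$. By (11), the term containing $x_j$ is then positive unless $c_j=0$.

Thus every term in (12) vanishes. It follows that $c_j=0$ for $j\ne0$, so $U_0=c_0$. Because $T\ge2$, both $\sin(\phi/T)$ and $\sin\frac{(T-1)\phi}{2T}$ are positive, and therefore $\|c_0\|_A=\|c_0\|_R=0$. Because $\alpha<1$, we have $A+R\succeq A+(1-\alpha)N\succ0$. Hence $c_0=0$ and $(\theta_0,w)=0$.

**Step 2: $1$ is not an eigenvalue.** Let $(\theta_0,w)$ be a real fixed vector, so that $\theta_T=\theta_0$ and $F^\top u_T=0$. Extend $\theta_t$ periodically, and write $\theta_t=\sum_jc_je^{i\omega_jt}$ with $\omega_j=2\pi j/T\in(-\pi,\pi]$. Then $c_0=u_T/T$.

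Subtract equation (5) at $t-1$ from equation (5) at $t$, and the equation at $T-1$ from that at $0$. This gives $(\mathcal L\theta)_t=0$ for $0<t<T$, and $(\mathcal L\theta)_0=Nu_T$. Hence $Z(\omega_j)c_j=Nc_0$ for every $j$, and so

$$c_0^\top Nc_j=x_j-iy_j .$$

Next, $u_t=tc_0+\sum_{j\ne0}c_j(e^{i\omega_jt}-1)/(1-e^{-i\omega_j})$, which gives

$$\frac1T\sum_{t=0}^{T-1}u_t=\frac{T-1}2\,c_0-\frac12\sum_{j\ne0}\Big(1-i\cot\frac{\omega_j}2\Big)c_j .$$

Average (5) over $0\le t<T$ and multiply by $c_0^\top$. Using $F^\top c_0=0$ and taking real parts,

$$0=\|c_0\|_A^2+\frac{T-1}2\|c_0\|_N^2+\frac12\sum_{j\ne0}\Big(y_j\cot\frac{\omega_j}2-x_j\Big).$$

By (11), every term is nonnegative. By (6), (11) and $T\ge2$, all $c_j$ vanish. Then (5) gives $Fw=0$, so $w=0$.

**Step 3: deformation.** We may assume $\alpha>0$. Let $b=\sin^2(\pi/2T)$, and choose $d>0$ with $d\|F\|^2\le\alpha b$. For $0\le\epsilon\le1$ define

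$$A_\epsilon=(1-\epsilon)A+\epsilon I,\qquad N_\epsilon=(1-\epsilon)N+\epsilon bI,\qquad F_\epsilon=\sqrt{1-\epsilon+\epsilon d}\;F .$$

All these triples satisfy (6) and (10). By Steps 1 and 2, no eigenvalue meets the unit circle as $\epsilon$ varies.

At $\epsilon=1$, equation (5) reads $u_{t+1}=(1-b)u_t-F_1w$. So $\Phi_T$ does not depend on $\theta_0$, and its eigenvalues are $0$ and those of

$$I-\frac{1-(1-b)^T}{b}\,F_1^\top F_1 .$$

The latter lie in $(0,1)$, because $0\prec F_1^\top F_1\preceq\alpha bI$. By continuity of eigenvalues, the spectrum at $\epsilon=0$ lies in the open unit disk. ∎

### A.3 Proof of Theorem 3.1

We show that the dissipation in (9), averaged over $T$, controls the whole state. Recovering coercivity by averaging over time is an idea from the study of kinetic equations; see Cao et al. (2023).

Let $\Gamma=LA+L^2N$, which is $\gamma L\Sigma$ restricted to its range. The hypotheses give

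$$\|A\|,\|N\|\le c_0,\qquad I\preceq\Gamma\preceq2c_0L^2I,\qquad \tfrac12N\preceq R\preceq N,\qquad L^2F^\top\Gamma^{-1}F\succeq\beta I .$$

Also $\beta\le1$, since $L^2FF^\top\preceq\alpha\Gamma$. Take $c_0\le1/32$. Then $L\ge4$, $\;\frac12I\preceq W\preceq I$, and $V$ is within a factor $2$ of $\|\theta\|^2+\|w\|^2$. Below, $\lesssim$ hides absolute constants that do not depend on $c_0$.

Run (5) up to time $L$, and define

$$X^2=\|\theta_0\|^2+L^2\|f\|_{\Gamma^{-1}}^2,\qquad \mathcal D=\mathbb E\big[a_T+\|v_T\|_N^2\big],$$

$$d_t^2=a_t+\|v_t\|_N^2+c_0X^2,\qquad d^2=\mathbb E\,d_T^2=\mathcal D+c_0X^2,\qquad Y^2=d\,(X+d).$$

Since $v_0=-\theta_0/2$, we have $d_0^2\le2d^2$. Hence $\sum_{t=0}^Ld_t^2\lesssim Ld^2$ and $\sum_{t=0}^Ld_t\lesssim Ld$.

From (9) and $u_{T-1}^\top Ru_T=\|v_T\|_R^2-\frac14\|\theta_T\|_R^2$, the energy $V^+$ after the round satisfies

$$V-\mathbb EV^+\ge\tfrac12\mathcal D-\tfrac{c_0}4\,\mathbb E\|\theta_T\|^2. \tag{13}$$

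**Step 1: pointwise bounds.** By (7) and the Cauchy–Schwarz inequality, $\|v_t\|_A^2\le2\|v_0\|_A^2+2La_t$. Therefore

$$\|v_t\|\le\|v_t\|_\Gamma\lesssim Ld_t,\qquad |f^\top v_t|\le\|f\|_{\Gamma^{-1}}\|v_t\|_\Gamma\lesssim Xd_t. \tag{14}$$

Inserting this into (8) gives

$$\big|\,\|\theta_t\|_W^2-\|\theta_0\|_W^2\,\big|\lesssim d_t^2+d^2+X(d_t+d). \tag{15}$$

In particular,

$$\mathbb E\|\theta_T\|^2\lesssim X^2+d^2. \tag{16}$$

There are at least $L/2$ integers in $[L/2,L]$, so one of them, say $m$, has $d_m^2\le2d^2$. For this $m$ we have $a_m\lesssim d^2$, $\;\|v_m\|\lesssim Ld$, and $\|\theta_m\|\lesssim X+d$.

**Step 2: the average size of $\theta_t$.** By (7),

$$v_{t+1}^\top W\theta_{t+1}-v_t^\top W\theta_t=\|\bar\theta_t\|_W^2-\bar v_t^\top(A\bar\theta_t+N\bar v_t+f).$$

Sum over $0\le t<m$. The two boundary terms are $\lesssim LY^2$ in absolute value. By (14) we have $\|v_t\|_A^2\lesssim Ld_t^2$, and so

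$$\sum_{t<m}|\bar v_t^\top A\bar\theta_t|\le\Big(\sum_{t<m}\|\bar v_t\|_A^2\Big)^{1/2}a_m^{1/2}\lesssim Ld^2 .$$

Likewise $\sum_{t<m}\|\bar v_t\|_N^2\lesssim Ld^2$ and $\sum_{t<m}|f^\top\bar v_t|\lesssim LXd$. Thus $\sum_{t<m}\|\bar\theta_t\|^2\lesssim LY^2$.

Moreover, $\|f\|^2\le\|\Gamma\|\,\|f\|^2_{\Gamma^{-1}}\le2c_0X^2\le2d^2$. So (7) gives

$$\sum_{t<m}\|\theta_{t+1}-\theta_t\|^2\lesssim a_m+\sum_{t<m}\|\bar v_t\|_N^2+L\|f\|^2\lesssim Ld^2 .$$

Combining the two estimates,

$$\frac1m\sum_{t<m}\|\theta_t\|^2\lesssim Y^2. \tag{17}$$

**Step 3: recovering the initial state.** Averaging (15) over $0\le t<m$ and using (17) gives $\|\theta_0\|\lesssim Y$. To bound $f$, sum (7):

$$tf=-W(\theta_t-\theta_0)-A(v_t-v_0)-N\sum_{i<t}\bar v_i .$$

Since $\Gamma$ dominates $I$, $LA$ and $L^2N$, every vector $y$ satisfies

$$\|Wy\|_{\Gamma^{-1}}\le\|y\|,\qquad \|Ay\|_{\Gamma^{-1}}\le L^{-1}\|y\|_\Gamma,\qquad \|Ny\|_{\Gamma^{-1}}\le L^{-2}\|y\|_\Gamma .$$

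With (14), this yields

$$t\,\|f\|_{\Gamma^{-1}}\lesssim\|\theta_t\|+\|\theta_0\|+d_t+d .$$

Average over $0\le t<m$, and use (17) and $(m-1)/2\ge L/8$. We obtain $L\|f\|_{\Gamma^{-1}}\lesssim Y$. Hence $X^2\lesssim d(X+d)$, which implies

$$X^2\lesssim d^2=\mathcal D+c_0X^2 .$$

**Step 4: conclusion.** If the absolute constant $c_0$ is small enough, the last inequality gives $X^2\lesssim\mathcal D$. Then (16) gives $\mathbb E\|\theta_T\|^2\lesssim\mathcal D$. After decreasing $c_0$ once more, (13) yields

$$V-\mathbb EV^+\ge\tfrac14\mathcal D\gtrsim X^2\ge\|\theta_0\|^2+\beta\|w\|^2\ge\tfrac12\beta V .$$

So $\mathbb EV^+\le(1-c_2\beta)V$ for an absolute constant $c_2\in(0,1)$. By Jensen's inequality, the norm $\sqrt V$ satisfies the hypothesis of Lemma A.2 with $\rho_0=1-c_2\beta/2$. The theorem follows with $c_1=c_2/4$. ∎

## B Details of the examples

### B.1 Proof of Proposition 4.1

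Let $h=2\sin(\omega/2)$. After rescaling the two coordinates, one step of Line 2 linearizes to

$$Q=\begin{pmatrix}1&-h\\ h&1-h^2\end{pmatrix},$$

whose eigenvalues are $e^{\pm i\omega}$. A round linearizes to

$$\Phi=\mathrm{diag}(1,\alpha)\,Q^T+\mathrm{diag}(0,1-\alpha),$$

where $Q^T$ is the $T$-th power of $Q$.

(a) If $\alpha=1$, then $\Phi=Q^T$. If $T=1$, then the round is a single step with $\eta$ replaced by $\alpha\eta$. In both cases $\Phi$ is conjugate to a rotation, so it preserves a Euclidean norm $|\cdot|$. The round is a smooth odd function of $\zeta=(\theta,w)$, so $|\zeta^+|\ge|\zeta|-C|\zeta|^3$ near the origin. Hence $|\zeta^+|^{-2}\le|\zeta|^{-2}+C'$, and $|\zeta_n|\ge(|\zeta_0|^{-2}+C'n)^{-1/2}$.

(b) The upper left entry $b_t$ of $Q^t$ satisfies $b_{t+1}=2\cos(\omega)\,b_t-b_{t-1}$ with $b_0=b_1=1$. Thus

$$b_T=\frac{\cos((T-\frac12)\omega)}{\cos(\omega/2)} .$$

As a determinant is linear in its second row,

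$$\det(I+\Phi)=\alpha\det(I+Q^T)+2(1-\alpha)(1+b_T)=4\cos\frac{T\omega}2\left[\alpha\cos\frac{T\omega}2+(1-\alpha)\frac{\cos((T-1)\omega/2)}{\cos(\omega/2)}\right].$$

At $\omega=\pi/T$ the bracket is positive, and the factor before it changes sign. So $\det(I+\Phi)<0$ for $\omega$ slightly above $\pi/T$. The characteristic polynomial of $\Phi$ is then negative at $-1$, and it has a root below $-1$. ∎

### B.2 Proof of Proposition 4.2

**Random $T$** Take $k=1$, $\nu=1/2$, $\gamma\eta=c_0/\max_i\lambda_i$ and $L=\lceil\sqrt{2\kappa/c_0}\,\rceil$. Theorem 3.1 applies with $\alpha=\beta=1/2$, and a round takes $O(\sqrt\kappa)$ steps.

For the lower bounds, the linearizations split into $2\times2$ blocks, one per coordinate. The coordinate planes are also invariant under the nonlinear maps. The spectral radius of a block is at least the square root of the absolute value of its determinant.

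**Fixed $T$** Define $\omega$ by $\gamma\eta\min_i\lambda_i=8\sin^2(\omega/2)$. By Section B.1, the corresponding block has determinant

$$\alpha+(1-\alpha)b_T=1-(1-\alpha)\,\frac{2\sin(T\omega/2)\sin((T-1)\omega/2)}{\cos(\omega/2)} .$$

Condition (2) gives $\sin(\omega/2)\le\pi/(2T\sqrt\kappa)$ and $\cos(\omega/2)\ge1/\sqrt2$. Using $|\sin jy|\le j|\sin y|$ for integers $j\ge1$, the determinant is at least $1-7/\kappa$. So $\Omega(\kappa)$ rounds are needed per halving.

**GAN with a penalty** Both penalties equal $\frac a2\theta^\top\Lambda\theta$. Let $\gamma$ and $\eta$ be the step sizes of the discriminator and the generator, normalized as in Line 2. The $i$-th block has determinant $1-c\lambda_i$, where $c=\gamma a$ for alternating updates and $c=\gamma(a-\eta/2)$ for simultaneous updates. Linear convergence requires $0<c\max_i\lambda_i<2$. The block of the smallest $\lambda_i$ then has determinant greater than $1-2/\kappa$, so $\Omega(\kappa)$ steps are needed per halving. ∎
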